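\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}

\title{On Truncating the Support in Optimization over Tail Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case bounds on extremal performance measures lead to moment problems on a half-line. Mottet and Lam showed that, under a Slater condition, such a problem is equivalent to one on an interval $[0,C]$ with a slack variable, for some unknown $C$. We strengthen this reduction in two ways. First, we remove the Slater condition. Second, we make $C$ explicit for interval constraints on any finite set of real power moments and non-negative objectives of controlled growth, a class that contains their shape-constrained tail problems. Given a suitable feasible measure on $[0,C_0]$, an explicit $C$ is exact whenever the objective vanishes below $C_0$. For other objectives no exact level can be read off from $C_0$, and we find the best possible relative error. It is $C_0/C$ for interval constraints on integer moments, and about $(C_0/4C)^2$ for equality constraints on consecutive moments. Neither constant depends on the number of moments or on their values.
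\end{abstract}

\section{Introduction}

The subject of this paper is the moment problem
\begin{equation}\label{gmp}
Z^*=\sup_{P\in\Q(\R^+)}\int H\,dP\quad\text{subject to}\quad \int G_j\,dP\le\gamma_j\ \text{ for all } j\in\J,
\end{equation}
where $\R^+=[0,\infty)$, $\Q(E)$ is the set of finite non-negative Borel measures on $E$, and $\J$ is finite. We ask how far into the tail a worst-case measure has to reach.

The question comes from extreme event analysis. Instead of fitting a parametric tail, one can maximize a quantity of interest over all tails that agree with a shape belief and with confidence intervals for a few moments \citep{LM,ML,BLZ}. \citet{ML} convert such formulations into \eqref{gmp} and solve them by generalized linear programming, which needs a compact domain. Their Theorem~5 supplies one. Under growth and semicontinuity conditions, and a Slater-type condition invoked in the proof, there is a finite $C$ such that $Z^*$ is the optimal value of
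\begin{equation}\label{slack}
\sup_{P\in\Q[0,C],\ s\ge0}\int H\,dP+\lambda s\quad\text{subject to}\quad \int G_j\,dP+\lambda_js\le\gamma_j\ \text{ for all } j\in\J .
\end{equation}
Here $s$ records mass that escapes to infinity, and $\lambda,\lambda_j$ are the relative growth rates of $H,G_j$. The level $C$ is extracted from a convergent subsequence, and in their experiments it is found by trial and error. If it is set too low, the output falls short of $Z^*$ by an unknown amount and may no longer be a valid confidence bound.

We improve this theorem in both its hypotheses and its conclusion. First, for general $G_j$, we show that the Slater condition can be dropped once $\lambda$ is computed along the points that feasible measures can charge (Theorem~\ref{thm:noslater}). Second, and mainly, we make $C$ explicit for power moments, the case in which \citet{ML} carry out their computations. The level is expressed through the right endpoint $C_0$ of a single feasible measure. If the objective vanishes below $C_0$, the reduction is exact at an explicit $C$ (Theorem~\ref{thm:main}). For example, take the probability of an excess of at least $b\ge C_0$, under monotonicity of order $D$ and moments up to order $M$. When the feasible measure attains the upper bound on the $M$-th moment, the level
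\[
C=(1+D/M)\,b
\]
is exact, and no smaller multiple of $b$ works for all data. For objectives that do not vanish below $C_0$, we determine the worst relative error of truncation, both for interval constraints (Theorem~\ref{thm:main}) and for equality constraints with the slack variable (Theorem~\ref{thm:second}). These bounds involve no Slater margin, dual multiplier or condition number.

We close with the related literature. Chebyshev systems, mass at infinity, and moments confined to a box are treated by \citet{KS} and \citet{KN}. For a tail probability with exactly known moments and no shape constraint, the location of the worst-case atoms can be read from the canonical representations in these books, and we do not claim that special case. For piecewise polynomial data, $Z^*$ can be computed by semidefinite programming \citep{BP,Pop,BLZ}, and \citet{HNY} compactify polynomial moment problems by homogenization. These methods do not bound the atoms in advance. \citet{TZ} handle unbounded supports under a light-tail domination condition. The closest work to ours is \citet[Section~4]{Hen}, who ask whether the support of an optimal measure can be bounded from the problem data. They obtain a bound for univariate call-price constraints with a bounded second moment. We know of no earlier data-independent bound on the truncation error. Our proofs borrow two ideas. Theorem~\ref{thm:noslater} uses facial reduction \citep{BW}, which appears for moment problems as the core variety \citep{BF}; see \citet{HMS} for related dual attainment results. Theorems~\ref{thm:main} and~\ref{thm:second} use the monotonicity of ratios of generalized Vandermonde determinants \citep{KT}.

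Section~\ref{sec:form} sets up the formulation and Section~\ref{sec:results} states the results. Section~\ref{sec:num} works through an example and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{The Formulation and Motivating Examples}\label{sec:form}

A measure is feasible for \eqref{gmp} if $H$ and all $G_j$ are integrable and the constraints hold. The program is consistent if it has a feasible measure. We write $\delta_x$ for the unit mass at $x$.

\medskip\noindent\emph{Power moments.} Fix $n\ge1$ and real exponents $0=\alpha_0<\alpha_1<\dots<\alpha_n$. Put
\[
m_j(P)=\int x^{\alpha_j}\,dP,\qquad \eta=\min_{1\le j\le n}(\alpha_j-\alpha_{j-1}).
\]
For a closed unbounded set $E\subset\R^+$ and finite bounds $\underline\gamma_j\le\overline\gamma_j$, consider
\begin{equation}\label{power}
Z^*=\sup_{P\in\Q(E)}\int H\,dP\quad\text{subject to}\quad \underline\gamma_j\le m_j(P)\le\overline\gamma_j\ \text{ for } j=0,\dots,n .
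\end{equation}
In this program $H$ is always Borel, non-negative and bounded on bounded sets. The main case is $E=\R^+$. Other choices of $E$ cover count data and, through $x=e^t$ and $E=[1,\infty)$, exponential moments.

\medskip\noindent\emph{Truncations.} Let $Z_C$ be the value of \eqref{power} with $E$ replaced by $E\cap[0,C]$. Let $Z_C^s$ be the value of its slack version, in which $m_n(P)+s$ replaces $m_n(P)$ and $\lambda s$ is added to the objective, where $s\ge0$ and $\lambda=\limsup_{x\to\infty}H(x)/x^{\alpha_n}$.

\begin{example}[Shape-constrained tails]\label{ex:tail}
\citet{ML} consider distributions that are monotone of order $D$ beyond a threshold $a$. They impose intervals on the moments of the excess over $a$, of integer orders $j\in\J_1$ with $0\in\J_1$, and on the derivatives at $a$, of orders $j\in\J_2\subset\{1,\dots,D\}$. Put $M=\max\J_1$ and $J=\max\J_2$, with $J=0$ if $\J_2$ is empty. After rescaling, the program in their Corollary~2 is \eqref{power} with $E=\R^+$ and exponents
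\[
\{J-j:j\in\J_2\}\cup\{J+j:j\in\J_1\}.
\]
Thus $\eta\ge1$ and $\alpha_n=J+M$. For the target $\mathbb E[(X-a-b)_+^\ell]$ with $b>0$, the objective is a positive multiple of
\begin{equation}\label{Htail}
H(x)=x^{J-D}(x-b)_+^{D+\ell},\qquad\text{where }(x-b)_+^0=I(x\ge b).
\end{equation}
The case $\ell=0$ is a tail probability and $\ell=1$ is an excess mean. An atom of $P$ at $x$ stands for a component of the tail supported on $[a,a+x]$, so $C$ bounds the range of the worst-case distribution.
\end{example}

\begin{example}[Spurious escaping mass]\label{ex:spurious}
Maximize $\int x^3dP$ when the moments of orders $0,1,2$ all equal $1$ and $\int x^3dP\le2$. The only feasible measure is $\delta_1$, so $Z^*=1$. The slack program accepts $P=\delta_1$ with $s=1$ and returns $2$. Without a Slater condition, the reduction therefore has to be modified.
\end{example}

\section{Results on the Compact-Support Reformulation}\label{sec:results}

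Section~\ref{sec:noslater} treats the general program \eqref{gmp}. Sections~\ref{sec:explicit} and~\ref{sec:second} give explicit levels for \eqref{power}, and Section~\ref{sec:tail} applies them to Example~\ref{ex:tail}.

\subsection{Reduction without a Slater Condition}\label{sec:noslater}

We keep the regularity conditions that \citet{ML} use for the constraints left after their removal of redundant ones. In their notation, $W$ below equals $|G_M|$ for large $x$.

\begin{assumption}\label{as:reg}
Each $G_j$ is lower semicontinuous, $H$ is upper semicontinuous, and all are bounded on compact sets. Some $G_j$ has a positive infimum. For some function $W>0$, the limits $\lambda_j=\lim_{x\to\infty}G_j(x)/W(x)$ exist and are finite. Either some $\lambda_j$ is positive, or $\limsup_{x\to\infty}H(x)/W(x)<0$.
\end{assumption}

Let $\X$ be the set of points at which some feasible measure has an atom, and let
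\[
\lambda^*=\limsup_{x\to\infty,\ x\in\X}\frac{H(x)}{W(x)},\qquad\text{with }\lambda^*=-\infty\text{ if $\X$ is bounded.}
\]

\begin{theorem}[Slack Variable without a Slater Condition]\label{thm:noslater}
Suppose \eqref{gmp} is consistent and Assumption~\ref{as:reg} holds.
\begin{enumerate}
\item If $\lambda^*=\infty$, then $Z^*=\infty$.
\item Otherwise $Z^*$ is finite. Take $\lambda=\lambda^*$ in \eqref{slack}, and impose $s=0$ if $\lambda^*=-\infty$. The value of \eqref{slack} is at most $Z^*$ for every $C$, and equals $Z^*$ for all large $C$. For large $C$ there is an optimal solution in which the number of atoms plus $I(s>0)$ is at most $\dim\operatorname{span}\{G_j:j\in\J\}$.
\end{enumerate}
\end{theorem}

Under the Slater condition a small atom can be placed anywhere, so $\X=\R^+$ and we recover the reduction of \citet{ML}. Their coefficient $\lambda$ also remains correct whenever $\X$ is unbounded and $H/W$ converges. In Example~\ref{ex:spurious} we have $\X=\{1\}$, and the theorem switches the slack off. The proof is in Appendix~\ref{app:A}.

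\subsection{Explicit Truncation Levels}\label{sec:explicit}

We now turn to \eqref{power}. The only information we use about the constraints is one feasible measure.

\begin{assumption}\label{as:ref}
The measure $P_0$ is feasible for \eqref{power} and supported in $[0,C_0]$, with $C_0>0$. The number $\beta$ is either $0$ or an exponent $\alpha_\nu$ for which $m_\nu(P_0)=\overline\gamma_\nu$.
\end{assumption}

Every consistent program has a finitely supported feasible measure, so the assumption can always be met with $\beta=0$. A larger $\beta$ admits faster-growing objectives. Under equality constraints, any $P_0$ allows $\beta=\alpha_n$. Some $P_0$ also allows $\beta=\alpha_n$ whenever a feasible measure has more than $n$ support points. Indeed, its moment vector is then interior to the moment cone. The last coordinate direction lies in the closure of that cone, so $m_n$ can be raised to $\overline\gamma_n$ without leaving it.

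Throughout, we write
\[
r=(C_0/C)^\eta .
\]

\begin{theorem}[Explicit Truncation Level]\label{thm:main}
Suppose Assumption~\ref{as:ref} holds. Let $C\in E$ with $C\ge C_0$, and let $\kappa\in(0,1]$ satisfy
\begin{equation}\label{growth}
\kappa H(x)\le H(C)\,(x/C)^\beta\quad\text{for all }x\in E\text{ with }x>C .
\end{equation}
\begin{enumerate}
\item If $H=0$ on $E\cap[0,C_0)$, then $\kappa Z^*\le Z_C\le Z^*$. In particular, $Z_C=Z^*$ if in addition $H(x)/x^\beta$ is non-increasing on $E\cap[C,\infty)$.
\item In general, $\min\{1-r,\kappa\}\,Z^*\le Z_C\le Z^*$.
\item For every $\eta>0$ and $0<C_0<C$, the constant $1-r$ is best possible over such programs, even if $Z_C$ is replaced by $Z_C^s$.
\end{enumerate}
\end{theorem}

The theorem follows from a statement about pairs of measures, in which neither the objective nor the constraints appear.

\begin{proposition}[Transfer to a Compact Support]\label{prop:transfer}
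Let $0<C_0\le C$ with $C\in E$. Let $P_0\in\Q(E\cap[0,C_0])$, and let $P\in\Q(E)$ have $m_n(P)<\infty$. Let $\beta=\alpha_\nu$, where $\nu=0$ or $m_\nu(P)\le m_\nu(P_0)$. Then there is $P'\in\Q(E\cap[0,C])$ such that each $m_j(P')$ lies between $m_j(P)$ and $m_j(P_0)$, and
\begin{equation}\label{dominate}
P'\ \ge\ (1-r)\,P|_{[0,C_0)}+P|_{[C_0,C]}+\Big(\int_{(C,\infty)}(x/C)^\beta\,dP\Big)\delta_C .
\end{equation}
\end{proposition}

In words, the mass beyond $C$ can be pulled back to $C$, and the whole cost is a fraction $r$ of the mass below $C_0$. The proof, in Appendix~\ref{app:B}, works with dual functions. It splits each one into extreme pieces with compatible coefficient signs. It then modifies each piece so that it stays non-negative beyond $C$, without increasing its dual cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $Z_C\le Z^*$. For a feasible $P$, the measure $P'$ of Proposition~\ref{prop:transfer} is feasible. Since $H\ge0$, \eqref{growth} and \eqref{dominate} give
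\[
\int H\,dP'\ge(1-r)\int_{[0,C_0)}H\,dP+\int_{[C_0,C]}H\,dP+\kappa\int_{(C,\infty)}H\,dP .
\]
This proves items 1 and 2.

For item 3, take $E=\R^+$, exponents $0,\eta,2\eta$, and the constraints $m_0=1$, $m_1=C_0^\eta$ and $0\le m_2\le C_0^{2\eta}/\varepsilon$, where $0<\varepsilon<1$. Take $P_0=\delta_{C_0}$, $\beta=0$, $\kappa=1$ and
\begin{equation}\label{Hsharp}
H(x)=\big(1-(x/C)^\eta\big)\,I(x\le C_0).
\end{equation}
Since $H\le1-(x/C)^\eta$ on $[0,C]$, we have $Z_C^s\le1-r$. The measure $(1-\varepsilon)\delta_0+\varepsilon\delta_z$ with $z^\eta=C_0^\eta/\varepsilon$ is feasible, so $Z^*\ge1-\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Second-Order Accuracy through the Slack Variable}\label{sec:second}

When the moments are known exactly, the slack variable squares the error. Define
\begin{equation}\label{theta}
\theta=
\begin{cases}
\dfrac{4\sqrt{1-r}}{\big(1+\sqrt{1-r}\big)^2}&\text{if }\alpha_j=j\eta\text{ for all }j,\\[3ex]
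\dfrac{1-r}{1-r+r^2}&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[Sharp Error with the Slack Variable]\label{thm:second}
Suppose $\underline\gamma_j=\overline\gamma_j$ for all $j$ in \eqref{power}, and some feasible $P_0$ is supported in $[0,C_0]$ with $C_0>0$. Let $C\in E$ with $C>C_0$, and suppose \eqref{growth} holds with $\beta=\alpha_{n-1}$ and some $\kappa\in(0,1]$. Then
\[
\min\{\theta,\kappa\}\,Z^*\le Z_C^s\le Z^* .
\]
For equally spaced exponents and every $0<C_0<C$, the constant $\theta$ is best possible. It is attained with $n=2$.
\end{theorem}

The first constant in \eqref{theta} is the one in Kantorovich's inequality, and it satisfies $1-\theta\sim r^2/16$ as $r\to0$. For consecutive integer moments and $\kappa=1$, a relative error of at most $\varepsilon\in(0,1)$ is therefore guaranteed by
\begin{equation}\label{rule}
C=\frac{(1+\sqrt\varepsilon)^2}{4\sqrt\varepsilon}\,C_0 ,
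\end{equation}
however many moments are prescribed. Theorems~\ref{thm:main} and~\ref{thm:second} also restore the statistical guarantee lost by truncation. The computed value, divided by the stated factor, is an upper bound on $Z^*$.

\subsection{Application to Shape-Constrained Tails}\label{sec:tail}

\begin{corollary}\label{cor:tail}
Consider Example~\ref{ex:tail} with the objective \eqref{Htail}, and let $P_0$ be feasible and supported in $[0,C_0]$ with $C_0>0$.
\begin{enumerate}
\item Suppose $\ell<M$ and $P_0$ attains the upper bound on the $M$-th moment. Put
\[
C_1=\frac{D+M}{M-\ell}\,b .
\]
If $b\ge C_0$, then $Z_{C_1}=Z^*$, and no smaller multiple of $b$ works for all data, with or without the slack. For any $b>0$ and $C\ge\max\{C_0,C_1\}$, we have $Z_C\ge(1-C_0/C)Z^*$.
\item Suppose $\ell=M$, $b\ge C_0$ and $\X$ is unbounded. Then $Z_{C_0}^s=Z^*$.
\end{enumerate}
\end{corollary}

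For a tail probability under a convex density and moments up to order three, item 1 gives $C=5b/3$. When $D=\ell=0$ we can take $\beta=0$, so any $P_0$ will do. If the intervals contain the sample moments, the empirical measure of the excesses is then a valid $P_0$, and $C=b$ is exact for every level beyond the largest observation.

For $D\ge1$, the condition on the $M$-th moment cannot simply be dropped. Take $\ell=0$, $\J_2=\emptyset$ and $\J_1=\{0,M\}$, with unit mass and only an upper bound on the $M$-th moment. As that bound grows, $Z^*\to1$, while $Z_C\le(1-b/C)_+^D$.

\section{Numerical Example}\label{sec:num}

We maximize the mass of $[b,\infty)$ with $D=0$, given that the moments of orders $0$ to $3$ are $1,1,2,6$, those of the standard exponential law. The Gauss--Laguerre rule, with masses $(2\pm\sqrt2)/4$ at $2\mp\sqrt2$, is feasible. Hence $C_0=2+\sqrt2\approx3.41$. For $b\ge C_0$, Theorem~\ref{thm:main} shows that $C=b$ is exact.

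For smaller $b$ the exact level can be arbitrarily large. Let $1\le b<2$ and $z=2+2/(2-b)$. The masses
\[
\frac{2-b+z(b-1)}{bz},\qquad \frac{z-2}{b(z-b)},\qquad \frac{2-b}{z(z-b)}
\]
at $0,b,z$ form a feasible measure. The cubic $1+(x-b)(x-z)^2/(bz^2)$ majorizes $I(x\ge b)$ on $\R^+$, touches it only at these three points, and has a positive leading coefficient. So this measure is optimal, and any solution of the slack program with value $Z^*$ is supported on $\{0,b,z\}$. It must charge $z$, because $\int x(x-b)\,dP=2-b\ne0$. The smallest exact level is thus $z$. It equals $202$ at $b=1.99$ and tends to infinity as $b\uparrow2$, although the moments stay fixed.

By contrast, \eqref{rule} shows that $C=3.025\,C_0\approx10.33$ gives a relative error of at most $1\%$ for every $b\le C$. Table~\ref{tab} lists the guarantees at other levels.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
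\hline
$C/C_0$&2&5&10&100\\\hline
Interval constraints, $r$&$0.5$&$0.2$&$0.1$&$0.01$\\
Equality constraints with slack, $1-\theta$&$2.9\cdot10^{-2}$&$3.1\cdot10^{-3}$&$6.9\cdot10^{-4}$&$6.3\cdot10^{-6}$\\\hline
\end{tabular}
\caption{Worst relative truncation error for consecutive integer moments and $\kappa=1$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

The compact-support reduction of \citet{ML} holds without a Slater condition. For power moments and non-negative objectives, its truncation level can be set in advance from one feasible measure. The level is exact for events beyond the range of that measure, and otherwise carries a sharp relative error bound. For general constraint functions we obtain only the existence of $C$. For unequally spaced exponents, we do not claim that the second-order constant in \eqref{theta} is optimal.

\appendix
\section*{Appendix}

\section{Technical Proofs for Section~\ref{sec:noslater}}\label{app:A}

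We use two standard facts.
\begin{itemize}
\item If $k$ functions are integrable for a measure concentrated on a Borel set, then some measure with at most $k$ atoms, all in that set, gives them the same integrals \citep{Ri}.
\item A concave function that is finite at a relative interior point of its domain is nowhere $+\infty$ and has a supergradient at that point \citep[Theorems 7.2 and 23.4]{Ro}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:noslater}]
Write $G=(G_j)_{j\in\J}$ and $\Lambda=(\lambda_j)_{j\in\J}$.

\medskip\noindent\emph{Step 1: if $\lambda^*<\infty$, some solution of \eqref{slack} has value at least $Z^*$.}
Take feasible measures $P_i$, each with at most $|\J|+1$ atoms, whose values tend to $Z^*$. Their atoms lie in $\X$. Their masses are bounded because some $G_j$ has a positive infimum. Along a subsequence, each weight converges and each location converges in $[0,\infty]$.

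Let $s_i$ be the integral of $W$ over the atoms that tend to infinity. These atoms contribute $(\lambda_j+o(1))s_i$ to the $j$-th constraint. For any real $c>\lambda^*$, they eventually contribute at most $cs_i$ to the objective. The other atoms contribute bounded amounts.

If some $\lambda_j>0$, the $j$-th constraint bounds $s_i$. Otherwise $\lambda^*<0$, and $s_i$ is bounded because the objective values are bounded below. So we may assume $s_i\to s$. If $\lambda^*=-\infty$, letting $c\to-\infty$ shows that $s=0$.

Let $P$ be the limit of the remaining atoms. By semicontinuity, $(P,s)$ is feasible for \eqref{slack} for all large $C$, with value at least $Z^*$. In particular $Z^*<\infty$.

\medskip\noindent\emph{Step 2: a dual solution on a reduced domain.}
Suppose $Z^*<\infty$. Form $\Omega_0$ by adding isolated points $\omega_j$, $j\in\J$, to $\R^+$. Let $G(\omega_j)$ be the $j$-th unit vector and let $H(\omega_j)=0$. With masses at these points, the constraints become $\int G\,dP=\gamma$.

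Suppose all feasible measures are concentrated on a Borel set $\Omega_i$. Then $\gamma$ lies in the convex cone $K_i$ generated by $G(\Omega_i)$. If it is not in the relative interior, there is $y^i$ with $y^i\cdot\gamma=0$ such that $y^i\cdot G$ is non-negative and not identically zero on $\Omega_i$. All feasible measures are then concentrated on
\[
\Omega_{i+1}=\{\omega\in\Omega_i:y^i\cdot G(\omega)=0\},
\]
and $\dim K_{i+1}<\dim K_i$. The process stops at some $k$, with $\gamma$ in the relative interior of $K_k$ and $\X\subset\Omega_k$.

For $g\in K_k$, let $v(g)$ be the supremum of $\int H\,dP$ over finitely supported $P$ on $\Omega_k$ with $\int G\,dP=g$. The function $v$ is concave and positively homogeneous, and $v(\gamma)=Z^*$. A supergradient $y$ at $\gamma$ therefore satisfies
\[
y\cdot\gamma=Z^*,\qquad y\cdot G\ge H\ \text{ on }\Omega_k .
\]
If $\X$ is unbounded, divide by $W(x)$ and let $x\to\infty$ in $\X$. This gives $y^i\cdot\Lambda=0$ for $i<k$, and $y\cdot\Lambda\ge\lambda^*$. Hence $Z^*<\infty$ forces $\lambda^*<\infty$, which is item 1.

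\medskip\noindent\emph{Step 3: no solution of \eqref{slack} has value above $Z^*$.}
This is clear if $s=0$, so assume $\lambda^*$ is finite. Then $\X$ is unbounded. Add masses at the points $\omega_j$ so that $\int G\,dP+s\Lambda=\gamma$. Then $\int y^i\cdot G\,dP=0$ for all $i<k$, and by induction $P$ is concentrated on $\Omega_k$. Thus
\[
\int H\,dP+\lambda^*s\le y\cdot\Big(\int G\,dP+s\Lambda\Big)=Z^* .
\]

It remains to count atoms. Fix the locations and the left-hand sides of the solution from Step 1, and choose a basic optimal solution of the resulting linear program in the weights and $s$. The columns it uses are linearly independent. They lie in the span of $G(\R^+)$, whose dimension is $\dim\operatorname{span}\{G_j\}$.
\end{proof}

\section{Technical Proofs for Sections~\ref{sec:explicit}--\ref{sec:tail}}\label{app:B}

We identify $p\in\R^{n+1}$ with the function $p(x)=\sum_jp_jx^{\alpha_j}$. With $m(P)=(m_j(P))_j$, we then have $\int p\,dP=p\cdot m(P)$. Zeros in $(0,\infty)$ are counted with multiplicity. We use Descartes' rule for real exponents \citep[Part V]{PS}: a nonzero finite sum of powers has at most as many zeros in $(0,\infty)$ as its coefficients have sign changes.

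Let $A=\{a_0<\dots<a_k\}\subset\R^+$, and let $T$ be a multiset of $k$ points in $(0,\infty)$. By a dimension count and Descartes' rule, the combinations of $x^{a_0},\dots,x^{a_k}$ that vanish on $T$ form a line. Let $p_{A,T}$ be the one with top coefficient $1$. Its positive zeros are exactly $T$, and
\begin{equation}\label{signs}
\text{the coefficient of $x^{a_i}$ in $p_{A,T}$ is nonzero with sign }(-1)^{k-i}.
\end{equation}
If $|B|=|A|$, the ratio $p_{B,T}/p_{A,T}$ extends to a positive analytic function on $(0,\infty)$.

The first lemma is a form of the monotonicity result of \citet{KT}. We give a direct proof that allows repeated zeros.

\begin{lemma}\label{lem:mono}
Let $B=\{b_0<\dots<b_k\}$ with $b_i\ge a_i+d$ for all $i$, where $d\ge0$. Then $x^{-d}p_{B,T}/p_{A,T}$ is non-decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Since $p_{A+d,T}=x^dp_{A,T}$, we may take $d=0$. By raising the exponents one at a time from the top, we may assume that $A$ and $B$ differ only in position $i$.

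Let $f=p_{B,T}/p_{A,T}$. If $f$ took a value $c$ twice, the nonzero function $p_{B,T}-cp_{A,T}$ would have at most $k+2$ terms and at least $k+2$ positive zeros, which is impossible. So $f$ is strictly monotone. If $i=k$, then $f\to\infty$ at infinity, and $f$ increases.

If $i<k$, then $f\to1$. The difference $p_{B,T}-p_{A,T}$ is a multiple of $p_{A',T}$, where $A'=(A\cup B)\setminus\{a_k\}$. By \eqref{signs}, the coefficient of $x^{b_i}$ has sign $(-1)^{k-i}$ in the former and $(-1)^{k-1-i}$ in the latter. The multiple is therefore negative. So $f<1$ near infinity, and again $f$ increases.
\end{proof}

From now on all exponent sets are subsets of $\{\alpha_0,\dots,\alpha_n\}$. If $b_i>a_i$ for all $i$, Lemma~\ref{lem:mono} shows that $\psi=p_{B,T}/p_{A,T}$ satisfies
\begin{equation}\label{psi}
\psi(x)\le(x/x')^\eta\,\psi(x')\qquad\text{for }0\le x\le x',\ x'>0 .
\end{equation}
Here we set $\psi(0)=0$. The identity $p_{B,T}=\psi\,p_{A,T}$ then holds at $0$ too, since $b_0>0$.

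\begin{lemma}\label{lem:factor}
\begin{enumerate}
\item Let $z\in T$, and let $T'$ be $T$ with one copy of $z$ removed. Put $p^-=p_{A\setminus\{a_k\},T'}$, $p^+=p_{A\setminus\{a_0\},T'}$ and $\psi=p^+/p^-$. Then $p_{A,T}=p^+-\psi(z)p^-$.
\item For positive $x$ at or beyond all points of $T$, the ratio $p_{A,T}(x)/x^{a_k}$ is non-decreasing and is at least $\prod_{z\in T}\big(1-(z/x)^\eta\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p^+-\psi(z)p^-=(\psi-\psi(z))p^-$ has exponents in $A$, has top coefficient $1$, and vanishes on $T$. This proves item 1.

Item 2 is trivial for $k=0$. For $k\ge1$, take $z=\max T$ and write $p_{A,T}=p^+\,(1-\psi(z)/\psi)$. By \eqref{psi}, the second factor is non-decreasing and at least $1-(z/x)^\eta$ for $x\ge z$. Apply the induction hypothesis to $p^+$, which also has top exponent $a_k$.
\end{proof}

Fix a positive $C\in E$ and write $E_C=E\cap[0,C]$. Call $p$ \emph{basic} if $p=\pm p_{A,T}$ with $T\subset(0,C]$, and $p\ge0$ on $E_C$. Let $e_n$ be the last unit vector of $\R^{n+1}$.

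\begin{lemma}\label{lem:sep}
Let $\mathcal B\subset\R^{n+1}$ be a product of compact intervals, let $\sigma(p)=\max_{m\in\mathcal B}p\cdot m$, and let $\xi\in\R^{n+1}$.
\begin{enumerate}
\item If $p\cdot\xi\le\sigma(p)$ for all basic $p$, then $\xi+m(R)\in\mathcal B$ for some $R\in\Q(E_C)$.
\item If $p\cdot\xi\le\sigma(p)$ for all basic $p$ with $p_n\ge0$, then $\xi+m(R)+se_n\in\mathcal B$ for some $R\in\Q(E_C)$ and $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cone $\{m(R):R\in\Q(E_C)\}$ is closed, because $E_C$ is compact and $m_0$ is the total mass. Its sum with the ray of $e_n$ is also closed, because both lie in the non-negative orthant. If the conclusion fails, strict separation gives $q$ with $q\ge0$ on $E_C$ and $\sigma(q)<q\cdot\xi$. In case 2 we also get $q_n\ge0$.

Choose a closed orthant containing $q$, on which $p_n\ge0$ in case 2. Let $K$ be the cone of all $p$ in this orthant that are non-negative on $E_C$. It is closed, convex and pointed, so $q$ is a finite sum of generators of its extreme rays. Since $\sigma$ is linear on the orthant, some such generator $p$ has $\sigma(p)<p\cdot\xi$. We obtain a contradiction by showing that $p$ is a positive multiple of a basic function.

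Let $A$ be the set of exponents with nonzero coefficients in $p$, and let $T$ be the multiset of zeros of $p$ in $(0,C]$. Then $|T|\le|A|-1$. If $|T|\le|A|-2$, some $\bar p$ with exponents in $A$ vanishes on $T$ and is not proportional to $p$. The ratio $\bar p/p$ extends continuously to $(0,C]$. It is bounded near $0$, because $p$ has a nonzero coefficient at $\min A$. Hence $p\pm\varepsilon\bar p\in K$ for small $\varepsilon>0$, contradicting extremality. So $|T|=|A|-1$, as required.
\end{proof}

We record one consequence for later use. If $p=-p_{A,T}$ is basic, then $p$ is negative beyond its last zero while $p(C)\ge0$, so $C\in T$. Lemma~\ref{lem:factor}(1) with $z=C$ gives
\begin{equation}\label{neg}
p=\psi(C)p^--p^+=\big(\psi(C)-\psi\big)p^-,\qquad p^-\ge0\ \text{ on }E_C\cup[C,\infty).
\end{equation}
The sign of $p^-$ on $E\cap[0,C)$ follows from $\psi<\psi(C)$ there. On $[C,\infty)$ it follows from $T'\subset(0,C]$.

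\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $Q$ be the measure on the right of \eqref{dominate}, and let $\Delta=m(P)-m(P_0)$. Let $\mathcal B$ be the box with opposite corners $m(P_0)$ and $m(P)$, so that
\[
\sigma(p)=\int p\,dP_0+\sum_j(p_j\Delta_j)_+ .
\]
For each basic $p$ we construct $\tilde p\in\R^{n+1}$ such that
\begin{itemize}
\item[(i)] $(1-r)p\le\tilde p\le p$ on $E\cap[0,C_0]$, and $\tilde p\ge p$ on $E\cap[C_0,C]$;
\item[(ii)] $\tilde p(x)\ge p(C)(x/C)^\beta$ for $x>C$;
\item[(iii)] $\tilde p_j\Delta_j\le(p_j\Delta_j)_+$ for every $j$.
\end{itemize}
These properties give
\[
\int p\,dQ\le\int\tilde p\,dP=\int\tilde p\,dP_0+\sum_j\tilde p_j\Delta_j\le\sigma(p).
\]
Lemma~\ref{lem:sep}(1) with $\xi=m(Q)$ then yields $R$, and $P'=Q+R$ is the required measure. Note that (iii) holds at $j$ whenever $\tilde p_j$ lies between $0$ and $p_j$.

\medskip\noindent\emph{Case 1: $p=-p_{A,T}$.}
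In the notation of \eqref{neg}, put $\tilde p=(\psi(C)-\psi(C_0))p^-$. Property (i) follows from \eqref{neg}, the monotonicity of $\psi$, and $0\le\psi(C_0)\le r\psi(C)$. Property (ii) holds because $p(C)=0$ and $p^-\ge0$ beyond $C$.

By \eqref{signs}, the coefficients of $x^{a_i}$ in $p^-$ and in $-p^+$ both have sign $(-1)^{k-1-i}$ when they are present. There is thus no cancellation in $p=\psi(C)p^--p^+$. Each $\tilde p_j$ lies between $0$ and $p_j$, which gives (iii).

\medskip\noindent\emph{Case 2: $p=p_{A,T}$ with $a_k\ge\beta$.}
Put $\tilde p=p$. Only (ii) needs checking, and it follows from Lemma~\ref{lem:factor}(2).

\medskip\noindent\emph{Case 3: $p=p_{A,T}$ with $a_k<\beta$.}
Now $\nu>0$, so $\Delta_\nu\le0$. Let
\[
u=p_{(A\setminus\{a_0\})\cup\{\beta\},\,T},\qquad v=p_{(A\setminus\{a_k\})\cup\{\beta\},\,T},\qquad \psi=u/p .
\]
The function $\psi$ satisfies \eqref{psi}. The difference $v-u$ has exponents in $A$ and vanishes on $T$, so $v=u+cp$ for some $c$. Comparing coefficients of $x^{a_k}$ and using \eqref{signs} gives $c\ge0$. Define
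\[
t=\max\Big\{c,\ \frac{1-r}{r}\,\psi(C_0)\Big\},\qquad
\tilde p=\frac{t+\psi}{t+\psi(C_0)}\,p=\frac{tp+u}{t+\psi(C_0)}=\frac{(t-c)p+v}{t+\psi(C_0)} .
\]

The factor multiplying $p$ in the first expression is non-decreasing and equals $1$ at $C_0$. It is at least $t/(t+\psi(C_0))\ge1-r$. This proves (i).

For (ii), suppose first that $t=c$. Then $\tilde p$ is a positive multiple of $v$, so $\tilde p(x)/x^\beta$ is non-decreasing on $[C,\infty)$ by Lemma~\ref{lem:factor}(2). Since $\tilde p(C)\ge p(C)$, (ii) follows. If $t>c$, then $t+\psi(C_0)=\psi(C_0)/r\le\psi(C)$. For $x>C$, Lemma~\ref{lem:factor}(2) then gives
\[
\tilde p(x)\ge\frac{u(x)}{\psi(C)}\ge\frac{u(C)}{\psi(C)}\,(x/C)^\beta=p(C)(x/C)^\beta .
\]

For (iii), consider an exponent $\alpha_j\in A$. By \eqref{signs}, $v_jp_j\ge0$ and $u_jp_j\le0$. The third expression for $\tilde p$ shows that $\tilde p_j/p_j\ge0$, and the second shows that $\tilde p_j/p_j\le1$. The only other nonzero coefficient is $\tilde p_\nu>0$, and $\tilde p_\nu\Delta_\nu\le0$.
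\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $\gamma$ be the prescribed moment vector. Condition \eqref{growth} with $\beta=\alpha_{n-1}$ gives $\lambda=0$ and $Z^*<\infty$.

\medskip\noindent\emph{Step 1: the lower bound.}
Let $P$ be feasible, and put
\[
Q=\theta P|_{[0,C]}+\Big(\int_{(C,\infty)}(x/C)^{\alpha_{n-1}}dP\Big)\delta_C .
\]
We show that $\int p\,dQ\le p\cdot\gamma$ for every basic $p$ with $p_n\ge0$. Lemma~\ref{lem:sep}(2) with $\mathcal B=\{\gamma\}$ then gives a solution $(Q+R,s)$ of the slack program, whose value is at least $\min\{\theta,\kappa\}\int H\,dP$. There are three types of $p$.

(a) \emph{$p=p_{A,T}$ with $a_k\ge\alpha_{n-1}$.} Lemma~\ref{lem:factor}(2) gives $\int p\,dQ\le\int p\,dP=p\cdot\gamma$.

(b) \emph{$p=-p_{A,T}$.} Here $a_k<\alpha_n$ and $p(C)=0$. It suffices to find $\tilde p\in\R^{n+1}$ with
\begin{equation}\label{need}
\tilde p\ge\theta p\ \text{ on }E_C,\qquad \tilde p\ge0\ \text{ on }(C,\infty),\qquad \tilde p\le p\ \text{ on }E\cap[0,C_0],
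\end{equation}
for then $\int p\,dQ\le\int\tilde p\,dP=\int\tilde p\,dP_0\le p\cdot\gamma$.

Suppose the exponents are equally spaced. Put $y=1-(x/C)^\eta$ and $w=\sqrt{1-r}$. Then $p=y\varphi$, where $\varphi$ is a polynomial in $y$ of degree at most $n-2$. Comparing the signs of $p$ and $y$ shows that $\varphi\ge0$ on $E_C\cup[C,\infty)$. Take
\[
\tilde p=\frac{(y+w)^2}{(1+w)^2}\,\varphi .
\]
We have $(y+w)^2\ge4wy$ for all $y$. On $[0,C_0]$ we have $w^2\le y\le1$, so
\[
(y+w)^2-(1+w)^2y=(y-1)(y-w^2)\le0 .
\]
This proves \eqref{need}.

For general exponents, use the notation of \eqref{neg}. Let $u=p_{\{a_2,\dots,a_k,\alpha_n\},T'}$ and $\chi=u/p^+$. Both $\psi$ and $\chi$ satisfy \eqref{psi}. Put $\tilde p=\theta\,(p+u/\chi(C))$. On $E_C$ we have $u=\chi\psi p^-\ge0$, so $\tilde p\ge\theta p$. Beyond $C$,
\[
\tilde p/\theta=\psi(C)p^-+\big(\chi/\chi(C)-1\big)p^+\ge0 .
\]
On $E\cap[0,C_0]$ we have $u/\chi(C)\le r^2\psi(C)p^-$ and $p\ge(1-r)\psi(C)p^-$. Hence $\tilde p\le\theta\big(1+r^2/(1-r)\big)p=p$ there, which proves \eqref{need}.

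(c) \emph{$p=p_{A,T}$ with $a_k<\alpha_{n-1}$.} Let $u=p_{(A\setminus\{a_0\})\cup\{\alpha_{n-1}\},T}$ and $\psi=u/p$. Write
\[
p=\frac{u}{\psi(C)}+\Big(1-\frac{\psi}{\psi(C)}\Big)p .
\]
Both terms are non-negative on $E_C$. The first is a positive multiple of a function of type (a). The second has exponents in $A\cup\{\alpha_{n-1}\}$, has a negative top coefficient, and vanishes on $T$ with $C$ added. It is thus a positive multiple of a function of type (b). The desired inequality is linear in $p$, so it holds in this case too.

\medskip\noindent\emph{Step 2: the upper bound.}
Let $(P,s)$ be feasible for the slack program. Since $E$ is unbounded, every $q\ge0$ on $E$ has $q_n\ge0$.

If $\gamma$ is interior to the moment cone of $E$, a supergradient of the value function gives $q\ge H$ on $E$ with $q\cdot\gamma=Z^*$, as in Appendix~\ref{app:A}. Then $\int H\,dP\le q\cdot\gamma-q_ns\le Z^*$.

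Otherwise some nonzero $q\ge0$ on $E$ has $q\cdot\gamma=0$. Both $P$ and $P_0$ are then concentrated on the zeros of $q$, of which there are at most $n$ in $\R^+$. A nonzero combination of $x^{\alpha_0},\dots,x^{\alpha_{n-1}}$ has at most $n-1$ zeros in $\R^+$. Therefore the common moments $m_0,\dots,m_{n-1}$ force $P=P_0$, and again $\int H\,dP\le Z^*$.

\medskip\noindent\emph{Step 3: sharpness.}
Take $E=\R^+$, exponents $0,\eta,2\eta$, and $H$ as in \eqref{Hsharp}, so that $\kappa=1$. Use the coordinate $y$ of Step 1.
\begin{itemize}
\item Let $P_0$ have masses $2w^2$ at $y=1$ and $2$ at $y=w^2$. These are the points $x=0$ and $x=C_0$.
\item Let $P$ have masses $(1+w)^2$ at $y=w$ and $(1-w)^2$ at $y=-w$.
\end{itemize}
For both measures, the integrals of $1,y,y^2$ are $2+2w^2$, $4w^2$ and $2w^2+2w^4$. Prescribe these moments. Since $H\le y$ on $[0,C]$, we have $Z_C^s\le4w^2$. On the other hand, $Z^*\ge\int H\,dP=w(1+w)^2$. So $Z_C^s/Z^*\le4w/(1+w)^2=\theta$.
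\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
\emph{Item 1.} The ratio $H(x)/x^{\alpha_n}=(x-b)_+^{D+\ell}x^{-D-M}$ has its unique maximum at $C_1$ and decreases afterwards. Theorem~\ref{thm:main} with $\beta=\alpha_n$, $\kappa=1$ and $\eta\ge1$ gives the equality and the error bound.

For optimality of $C_1$, take $\J_2=\emptyset$ and $\J_1=\{0,M\}$, with the constraints $\int dP\le1$ and $\int x^MdP\le b^M$. Then $P_0=\delta_b$ meets the hypotheses. The measure $(b/C_1)^M\delta_{C_1}$ has value $b^M\max_xH(x)/x^M$. Since $\lambda=0$, for $C<C_1$ we have $Z_C^s\le b^M\max_{x\le C}H(x)/x^M$, which is smaller.

\medskip\noindent\emph{Item 2.} Here $H(x)=x^{\alpha_n}(1-b/x)_+^{D+M}$ and $\lambda=\lambda^*=1$. Theorem~\ref{thm:noslater} gives $Z_{C_0}^s\le Z^*$.

Conversely, let $P$ be feasible. We apply Lemma~\ref{lem:sep}(2) with $C=C_0$, with $\mathcal B$ the box of constraints, and with $\xi=(\int H\,dP)\,e_n$. Let $p$ be basic with $p_n\ge0$. If $p_n=0$, then $p\cdot\xi=0\le\int p\,dP_0\le\sigma(p)$.

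Otherwise $p=p_{A,T}$ with $a_k=\alpha_n$. The exponents are distinct integers, so $k\le n\le\alpha_n\le D+M$. For $x>C_0$, Lemma~\ref{lem:factor}(2) gives
\[
p(x)\ge x^{\alpha_n}(1-C_0/x)^{k}\ge H(x).
\]
On $[0,C_0]$ we have $p\ge0=H$. Hence $p\cdot\xi=\int H\,dP\le\int p\,dP\le\sigma(p)$.

The lemma now provides a solution of the slack program on $[0,C_0]$ whose slack is at least $\int H\,dP$. Thus $Z_{C_0}^s\ge Z^*$.
\end{proof}

\end{document}
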